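\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lbbr}{\{\!\!\{}
\newcommand{\rbbr}{\}\!\!\}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inj}{\operatorname{inj}}

\title{A Short Proof of the Cycle Counting Power of\\ Distance-Restricted Folklore Weisfeiler-Leman GNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cycle counts are a standard measure of what a graph neural network (GNN) can express. Zhou, Feng, Wang and Zhang introduced $d$-DRFWL(2) GNNs, which keep only the node pairs at distance at most $d$, and proved that they count $k$-cycles exactly when $k\leqslant\min\{3d,7\}$. In particular, $d=2$ suffices for 6-cycles. Their proof derives a separate formula for each substructure, through twenty lemmas. We prove all of their counting theorems without such formulas. The positive results follow from one induction and three short lemmas. We use the classical passage from subgraphs to homomorphisms, and handle the distance restriction by one observation: a connected graph on at most $2d+1$ nodes has a cut node or has diameter at most $d$. We also prove the negative results directly, including those that the original paper imports from the literature. The paper is self-contained.
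\end{abstract}

\section{Introduction}

The 2-dimensional Folklore Weisfeiler-Leman test, FWL(2), colors all ordered pairs of nodes of a graph. Its colors determine the number of $k$-cycles precisely for $k\leqslant7$~\cite{arvind,furer}. Zhou, Feng, Wang and Zhang~\cite{zhou} showed that most pairs can be discarded for this purpose. Their $d$-DRFWL(2) test colors only the pairs at distance at most $d$. It still counts the cycles through each node up to length 6 when $d=2$, and up to length 7 when $d\geqslant3$.

Their proof builds a cycle from two paths and subtracts the configurations in which the paths meet. Each such configuration needs a formula of its own, and usually further corrections. The 7-cycle alone produces twelve of them. For unrestricted FWL(2), this work can be avoided by counting homomorphisms from graphs of treewidth two~\cite{arvind,fkv}. Treewidth does not settle the restricted case: the 7-cycle has treewidth two, and 2-DRFWL(2) cannot count its homomorphisms.

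The question is therefore: \textbf{when can a homomorphism count be evaluated without storing a distant pair?} For small graphs the answer is simple. If a connected graph has at most $2d+1$ nodes, then either all its pairs are within distance $d$, or it splits at a cut node. Among all the graphs needed for the positive results of~\cite{zhou}, only the 6-cycle at $d=2$ is too large for this remark, and an inscribed triangle takes care of it.

\textbf{Main contributions.}
\begin{enumerate}[leftmargin=*]
\item We obtain every positive statement in Theorems 4.3--4.8 of~\cite{zhou} from \textbf{one criterion}, which is checked by counting nodes. The proof has no explicit correction terms and no list of homomorphic images. It uses no theorem about treewidth, minors or counting logic.
\item We prove the negative statements of those theorems from scratch. For cycles of length at least 8, the proof cited in~\cite{zhou} rests on counts found by computer. We use a bijection that works for all these lengths at once.
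\end{enumerate}

\section{Preliminaries}

\subsection{Notations}

Graphs are finite, simple and undirected, and carry no features. We write $\mathcal V_G$ for the node set of $G$, $\dist$ for shortest-path distance, and $\mathcal N_i(u)$ for the set of nodes at distance $i$ from $u$. A $k$-cycle or $k$-path has $k$ edges. A \emph{tailed triangle} is a triangle with a pendant edge. A \emph{chordal cycle} is a 4-cycle with one chord, and a \emph{triangle-rectangle} is a 5-cycle with one chord.

A \emph{pattern} is a connected graph $F$ with a root $r$. For a node $u$ of a graph $G$, let $\hom(F,u)$ be the number of homomorphisms (edge-preserving maps) $F\to G$ that send $r$ to $u$. Let $\inj(F,u)$ be the number of injective ones. Dividing $\inj(F,u)$ by the number of automorphisms of $F$ that fix $r$ gives $C(F,u,G)$, the number of copies of $F$ with $u$ in the position of the root. The total number of subgraphs of $G$ isomorphic to $F$ is $C(F,G)$.

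\begin{definition}[Counting, as in \cite{zhou}]
A class of functions can \emph{node-level count} $F$ if any two inputs $(G,u)$ with different values of $C(F,u,G)$ are separated by some function in the class. It can \emph{graph-level count} $F$ if the same holds for inputs $G$ and the values $C(F,G)$.
\end{definition}

Let $\pi$ be a partition of $\mathcal V_F$ into independent sets. The \emph{quotient} $F/\pi$ is the pattern obtained by merging each class into one node and discarding repeated edges. Sorting homomorphisms by which nodes they identify gives the classical identity~\cite{lovasz}
\begin{equation}\label{eq:lovasz}
\hom(F,u)=\inj(F,u)+\sum_{\pi}\inj(F/\pi,u),
\end{equation}
where $\pi$ runs over all such partitions except the one into singletons.

\subsection{The FWL(2) test}

The initial color $\chi^{(0)}(u,v)$ records whether $u$ and $v$ are equal, adjacent, or neither. The update is
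\begin{equation}\label{eq:fwl}
\chi^{(t+1)}(u,v)=\Big(\chi^{(t)}(u,v),\ \lbbr\big(\chi^{(t)}(u,w),\chi^{(t)}(w,v)\big):w\in\mathcal V_G\rbbr\Big),
\end{equation}
where $\lbbr\cdot\rbbr$ denotes a multiset. We keep colors as nested expressions, so they can be compared between graphs.

\section{\texorpdfstring{$d$}{d}-Distance-Restricted FWL(2) GNNs}\label{sec:model}

\subsection{\texorpdfstring{$d$}{d}-DRFWL(2) tests}

Fix $d\geqslant1$. Call two nodes \emph{near} if their distance is at most $d$; in particular, each node is near itself. The $d$-DRFWL(2) test colors the near pairs by $W^{(0)}(u,v)=\dist(u,v)$ and
\begin{equation}\label{eq:dr}
W^{(t+1)}(u,v)=\Big(W^{(t)}(u,v),\ \lbbr\big(W^{(t)}(u,w),W^{(t)}(w,v)\big):w\text{ near both }u\text{ and }v\rbbr\Big).
\end{equation}
In~\cite{zhou} the multiset is split according to $\dist(u,w)$ and $\dist(w,v)$ and then hashed injectively. This carries the same information, because every color records the distance of its pair.

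\begin{definition}
A real function $f(u,v)$, defined on the near pairs of all graphs, is \emph{computable} if for some $t$ its value depends only on $W^{(t)}(u,v)$. A node function $g(u)$ is \emph{computable} if for some $t$ its value depends only on $W^{(t)}(u,u)$. Neither $t$ nor the map from colors to values may depend on the graph.
\end{definition}

\subsection{\texorpdfstring{$d$}{d}-DRFWL(2) GNNs}

A $d$-DRFWL(2) GNN keeps a vector $h_{uv}$ for each near pair, starting from one that depends only on $\dist(u,v)$. For a pair at distance $\ell$, a layer performs
\[
h_{uv}\ \leftarrow\ U_\ell\bigg(h_{uv},\Big(\bigoplus_{w\in\mathcal N_i(u)\cap\mathcal N_j(v)}m_{ij\ell}(h_{wv},h_{uw})\Big)_{0\leqslant i,j\leqslant d}\bigg).
\]
Here $\bigoplus$ is a permutation-invariant aggregator, and each layer has its own learnable functions $U_\ell$ and $m_{ij\ell}$. Entrywise activations are applied between layers. The output at a node $u$ is the final $h_{uu}$. The output for the graph is a function of the multiset of all final vectors.

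\begin{proposition}\label{prop:gnn}
\textup{(i)} If $\inj(F,u)$ is computable, then $d$-DRFWL(2) GNNs can node-level count $F$.
\textup{(ii)} If two graphs have the same multiset of colors $W^{(t)}$ for every $t$, then every $d$-DRFWL(2) GNN gives them the same output.
\end{proposition}

Appendix~\ref{app:model} gives the routine proof.

\section{The cycle counting power of \texorpdfstring{$d$}{d}-DRFWL(2) GNNs}\label{sec:count}

The following statement contains Theorems 4.3--4.8 of~\cite{zhou}.

\begin{theorem}[Zhou, Feng, Wang and Zhang]\label{thm:main}
Let $d\geqslant1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $d$-DRFWL(2) GNNs can node-level count $k$-cycles for $3\leqslant k\leqslant\min\{3d,7\}$.
\item For $d=2$ they can also node-level count 2-, 3- and 4-paths, tailed triangles, chordal cycles and triangle-rectangles, with any choice of root.
\item They cannot graph-level count $k$-cycles for $k>\min\{3d,7\}$, or $k$-cliques for $k\geqslant4$.
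\end{enumerate}
\end{theorem}

We deduce (a) and (b) from a single criterion.

\begin{definition}
Let a graph have $n$ nodes, of which $b$ have degree at least 3. The graph is \emph{light} if $n+b\leqslant7$.
\end{definition}

\begin{theorem}\label{thm:light}
The function $\inj(F,u)$ is computable for every light pattern $F$ with at most $2d+1$ nodes. When $d=2$, it is also computable for the 6-cycle.
\end{theorem}

Cycles and paths have $b=0$, so they are light up to seven nodes. For $d\neq2$ we have $\min\{3d,7\}\leqslant2d+1$, and for $d=2$ the only cycle in (a) with more than $2d+1$ nodes is the 6-cycle. The paths in (b) have at most five nodes, and the other three patterns have $(n,b)=(4,1)$, $(4,2)$ and $(5,2)$. Thus Theorem~\ref{thm:light} and Proposition~\ref{prop:gnn}(i) give (a) and (b).

Appendix~\ref{app:count} proves Theorem~\ref{thm:light} and part (c). The idea behind Theorem~\ref{thm:light} is that the update~\eqref{eq:dr} can sum out a pattern node with at most two neighbors, provided these neighbors are near each other. The two hypotheses match these two needs. \textbf{Lightness supplies a node with at most two neighbors, and the bound $2d+1$ keeps the pairs near.} Both hypotheses survive the merging of nodes, so the terms of~\eqref{eq:lovasz} can be left to induction.

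\section{Related works}

\textbf{Counting through homomorphisms.} Alon, Yuster and Zwick~\cite{ayz} counted cycles of length up to 7 through closed walks and their images. Curticapean, Dell and Marx~\cite{cdm} developed~\eqref{eq:lovasz} into a general method. FWL(2) determines homomorphism counts from graphs of treewidth at most two~\cite{dgr,dvorak}. The closest precedents for our proof are the deductions from this fact by Arvind et al.~\cite{arvind} at graph level and by Fuhlbr\"uck, K\"obler and Verbitsky~\cite{fkv} at node level. Our final induction is that of~\cite[Lemma 3.3]{fkv}, which goes back to Lov\'asz. Zhang et al.~\cite{zhang} apply the same approach to subgraph GNNs and local 2-GNNs. The pair-based models in these works store all pairs, so their results do not imply Theorem~\ref{thm:main}(a).

Removing nodes of degree at most two is series-parallel reduction~\cite{duffin}, used for GNNs in~\cite{puny}. Barcel\'o et al.~\cite{barcelo} show that an edge-based test counts homomorphisms from chordal graphs of treewidth at most two. Lemma~\ref{lem:sum} is a rooted, distance-$d$ analogue of their result. Our addition is Lemma~\ref{lem:frame}. It handles the distance restriction, and its node count replaces both the $K_4$-minor criterion in~\cite{arvind} and the inspection of homomorphic images in~\cite{fkv}.

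\textbf{Limits on counting.} The comparison of two $k$-cycles with one $2k$-cycle is taken from~\cite{zhou}. Our other examples are Cai--F\"urer--Immerman graphs~\cite{cfi}, and Lemma~\ref{lem:cfi} writes the usual strategy of moving the twist (see~\cite{dr}) as an induction. F\"urer~\cite{furer} used these graphs over $K_4$ for 4-cliques and for cycles. He observed that only cycles passing over every base edge can make a difference, and found the counts for lengths 8 to 16 by computer. Arvind et al.~\cite{arvind} reached all greater lengths using numerical path counts. Neuen~\cite{neuen} and Lanzinger and Barcel\'o~\cite{lb} later characterized all subgraph counts determined by FWL($k$), which gives a computer-free route through a general theory. We finish F\"urer's argument directly, over a subdivided $K_4$.

\section{Conclusion and limitations}

The counting theorems for $d$-DRFWL(2) GNNs need no individual counting formulas. The criterion that replaces them also covers further patterns, such as 5- and 6-paths for $d\geqslant3$. It is a sufficient condition, and we do not characterize all countable patterns. We have not tried to minimize the number of layers. Like the theorems of~\cite{zhou}, our statements concern the general architecture; we do not analyze the symmetrized implementation used in their experiments.

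\begin{thebibliography}{99}
\small
\bibitem{ayz} N. Alon, R. Yuster and U. Zwick. Finding and counting given length cycles. \emph{Algorithmica}, 17(3):209--223, 1997.
\bibitem{arvind} V. Arvind, F. Fuhlbr\"uck, J. K\"obler and O. Verbitsky. On Weisfeiler-Leman invariance: subgraph counts and related graph properties. \emph{J. Comput. Syst. Sci.}, 113:42--59, 2020.
\bibitem{barcelo} P. Barcel\'o, F. Jogl, A. Kozachinskiy, M. Lanzinger, S. Neumann and C. Rojas. Message passing on the edge: towards scalable and expressive GNNs. arXiv:2510.13615, 2025.
\bibitem{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4):389--410, 1992.
\bibitem{cdm} R. Curticapean, H. Dell and D. Marx. Homomorphisms are a good basis for counting small subgraphs. In \emph{STOC}, 2017.
\bibitem{dr} A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. In \emph{CSL}, 2007.
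\bibitem{dgr} H. Dell, M. Grohe and G. Rattan. Lov\'asz meets Weisfeiler and Leman. In \emph{ICALP}, 2018.
\bibitem{duffin} R. J. Duffin. Topology of series-parallel networks. \emph{J. Math. Anal. Appl.}, 10:303--318, 1965.
\bibitem{dvorak} Z. Dvo\v{r}\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory}, 64(4):330--342, 2010.
\bibitem{fkv} F. Fuhlbr\"uck, J. K\"obler and O. Verbitsky. Local WL invariance and hidden shades of regularity. arXiv:2002.04590, 2020.
\bibitem{furer} M. F\"urer. On the combinatorial power of the Weisfeiler-Lehman algorithm. In \emph{CIAC}, 2017. arXiv:1704.01023.
\bibitem{lb} M. Lanzinger and P. Barcel\'o. On the power of the Weisfeiler-Leman test for graph motif parameters. In \emph{ICLR}, 2024.
\bibitem{lovasz} L. Lov\'asz. \emph{Large Networks and Graph Limits}, Section 5.2.3. American Mathematical Society, 2012.
\bibitem{neuen} D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded treewidth. In \emph{STACS}, 2024.
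\bibitem{puny} O. Puny, D. Lim, B. Kiani, H. Maron and Y. Lipman. Equivariant polynomials for graph neural networks. In \emph{ICML}, 2023.
\bibitem{xu} K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.
\bibitem{zhang} B. Zhang, J. Gai, Y. Du, Q. Ye, D. He and L. Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. In \emph{ICLR}, 2024.
\bibitem{zhou} J. Zhou, J. Feng, X. Wang and M. Zhang. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. In \emph{NeurIPS}, 2023. arXiv:2309.04941.
\end{thebibliography}

\appendix

\section{Proof of the proposition in Section \ref{sec:model}}\label{app:model}

This is the standard comparison of a GNN with a color refinement, as in~\cite{xu}.

\begin{proof}[Proof of Proposition \ref{prop:gnn}]
By induction, $h_{uv}$ after $t$ layers is a function of $W^{(t)}(u,v)$. This gives (ii).

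For (i), fix two inputs with different counts. Their colors $W^{(t)}(u,u)$ differ for some $t$. Each round uses finitely many colors on the two graphs, so we can maintain $h_{uv}$ as the one-hot code of the current color. Let $m_{ij\ell}$ return the one-hot code of its pair of arguments, let $\bigoplus$ be summation, and let $U_\ell$ return the code of the new color. ReLU activations leave these codes unchanged. Only finitely many values of $m_{ij\ell}$ and $U_\ell$ are prescribed, so continuous functions realize them. After $t$ layers the two outputs differ.
\end{proof}

\section{Proofs of theorems in Section \ref{sec:count}}\label{app:count}

\subsection{Proof of Theorem \ref{thm:light}}

\begin{definition}
A pattern is \emph{stacked} if it can be grown from its root by repeatedly adding a new node, joined either to one old node or to both ends of an old edge. A \emph{frame} of a pattern $F$ is a stacked pattern obtained from $F$ by adding edges (possibly none) between nodes whose distance in $F$ is at most $d$.
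\end{definition}

\begin{lemma}\label{lem:rules}
Constants and the adjacency indicator are computable, and computable functions are closed under sums and products. Let $f,f'$ be computable pair functions and $g$ a computable node function. Then the node function $f(u,u)$ is computable, and so are the following functions of a near pair $(u,v)$:
\[
f(v,u),\qquad g(u),\qquad \sum_{w\text{ near both }u\text{ and }v}f(u,w)f'(w,v).
\]
\end{lemma}

\begin{proof}
A color contains all earlier colors of its pair, including the distance. This gives the first sentence, and the claim about $f(u,u)$ is immediate. By induction on $t$, the color $W^{(t)}(u,v)$ determines $W^{(t)}(v,u)$. The multiset in~\eqref{eq:dr} has exactly one entry whose first color records distance 0, and that color is $W^{(t)}(u,u)$. Finally, for large enough $t$, the displayed sum is a sum over the entries of this multiset.
\end{proof}

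\begin{lemma}\label{lem:sum}
If $F$ has a frame, then $\hom(F,u)$ is computable.
\end{lemma}

\begin{proof}
Let $H$ be a stacked pattern. Give each node $x$ a computable weight $g_x$ and each edge $xy$ a computable weight $f_{xy}$. By Lemma~\ref{lem:rules}, we may orient each edge as we please. We claim that
\[
Z(u)=\sum_{\varphi}\ \prod_{x\in\mathcal V_H}g_x(\varphi(x))\prod_{\text{edges }xy\text{ of }H}f_{xy}(\varphi(x),\varphi(y))
\]
is computable, where $\varphi:\mathcal V_H\to\mathcal V_G$ runs over the maps that send $r$ to $u$ and every edge to a near pair.

If $H$ has one node, then $Z=g_r$. Otherwise, let $x$ be the node added last. Suppose it has two neighbors $y,z$. Summing over $w=\varphi(x)$ produces the factor $p(\varphi(y),\varphi(z))$, where
\[
p(v,v')=\sum_{w\text{ near both }v\text{ and }v'}f_{yx}(v,w)\,g_x(w)\,f_{xz}(w,v').
\]
Since $yz$ is an edge of $H$, we need $p$ only on near pairs, where it is computable by Lemma~\ref{lem:rules}. Multiply $f_{yz}$ by $p$ and delete $x$. If $x$ has only one neighbor $y$, define $p$ with 1 in place of $f_{xz}$, multiply $g_y(v)$ by $p(v,v)$, and delete $x$. In both cases $Z$ is unchanged, so the claim follows by induction.

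Now let $H$ be a frame of $F$. Put the adjacency indicator on the edges of $F$, and let all other weights be 1. A homomorphism from $F$ does not increase distances, so it sends every edge of $H$ to a near pair. Hence $Z(u)=\hom(F,u)$.
\end{proof}

\begin{lemma}\label{lem:frame}
Every light pattern $F$ with $n\leqslant2d+1$ nodes has a frame.
\end{lemma}

\begin{proof}
We use induction on $n$. The case $n=1$ is trivial, so let $n\geqslant2$.

\emph{Suppose $F$ has two nodes $x,y$ at distance $d+1$.} Each of the $d$ disjoint sets $\mathcal N_1(x),\ldots,\mathcal N_d(x)$ separates $x$ from $y$. Together they contain at most $2d-1$ nodes, so one of them is a single node $c$. Thus $F$ is the union of two smaller connected graphs $F_1,F_2$ that share only $c$, say with $r$ in $F_1$. Both are light. Grow a frame of $F_1$ from $r$, and then a frame of $F_2$ from $c$. The result is a frame of $F$.

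\emph{Otherwise $F$ has diameter at most $d$}, and we are free to add any edges. Some node $x\neq r$ has degree at most 2. If not, then $n\geqslant4$ and $b\geqslant n-1$, so lightness forces $(n,b)=(4,3)$. This is impossible, because the three nodes of degree 3 would all be adjacent to the fourth. Delete $x$ and, if it has two neighbors, make them adjacent. The graph stays connected and no degree increases, so it is a smaller light pattern. Take a frame of it, and add $x$ back as the last node.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:light}]
Every pattern $F$ in the theorem has a frame. Lemma~\ref{lem:frame} covers all but the 6-cycle $x_0x_1\cdots x_5$ with root $x_0$ and $d=2$. For that one, add the triangle $x_0x_2x_4$ and grow in the order $x_0,x_2,x_4,x_1,x_3,x_5$. By Lemma~\ref{lem:sum}, $\hom(F,u)$ is computable.

Each quotient $F/\pi$ in~\eqref{eq:lovasz} has fewer nodes than $F$, hence at most $2d+1$. It is also light. Indeed, a class of two or more nodes contributes at most 2 to $n+b$ after merging, and the degree of an unmerged node does not increase. By induction on the number of nodes, every $\inj(F/\pi,u)$ is computable. By~\eqref{eq:lovasz}, so is $\inj(F,u)$.
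\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(c)}

Call two graphs \emph{equivalent} if they have the same multiset of colors $W^{(t)}$ for every $t$. By Proposition~\ref{prop:gnn}(ii), it suffices to find equivalent graphs with different counts.

\begin{lemma}\label{lem:long}
If $k>3d$, then two disjoint $k$-cycles are equivalent to one $2k$-cycle.
\end{lemma}

\begin{proof}
On a cycle with node set $\mathbb Z_m$, where $m>3d$, each near pair is $(u,u+i)$ for a unique integer $i$ with $|i|\leqslant d$. For integers $i,j,\ell$ in $[-d,d]$, the congruence $j+\ell\equiv i\pmod m$ forces $j+\ell=i$. So the nodes near both $u$ and $u+i$ are the $u+j$ with $|j|\leqslant d$ and $|i-j|\leqslant d$. By induction, $W^{(t)}(u,u+i)$ depends only on $t$ and $i$, and not on $m$ or $u$. Both graphs have $2k$ pairs for each $i$.
\end{proof}

The other examples come from the construction of~\cite{cfi}. Let $B$ be a graph whose nodes are split into four connected parts, with a chosen edge $e_{ij}=e_{ji}$ between parts $i$ and $j$ whenever $i\neq j$. A node \emph{over} $x\in\mathcal V_B$ is a pair $(x,\alpha)$, where $\alpha$ assigns elements of $\mathbb F_2$ to the edges at $x$, with sum zero. On these nodes define a graph $G_0$ by joining $(x,\alpha)$ and $(y,\beta)$ when $xy$ is an edge of $B$ and
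\begin{equation}\label{eq:parity}
\alpha(xy)+\beta(xy)=0.
\end{equation}
For an edge $e$ of $B$, define $G_e$ in the same way, but with right-hand side 1 when $xy=e$. We use two properties.

\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item If distinct edges $e,e'$ meet at $x$, then adding 1 to $\alpha(e)$ and $\alpha(e')$ in every node over $x$ is an isomorphism $G_e\to G_{e'}$. Since $B$ is connected, all the $G_e$ are isomorphic by maps that keep each node over the same node of $B$.
\item A \emph{section} is a choice of one node over each node of $B$, such that the choices over adjacent nodes are adjacent. The graph $G_0$ has a section, given by $\alpha=0$ everywhere. The graph $G_e$ has none, since adding the edge equations of a section would give $0=1$.
\end{enumerate}

\begin{lemma}\label{lem:cfi}
The graphs $G_0$ and $G_e$ are equivalent for every $d$.
\end{lemma}

\begin{proof}
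We claim that if neither $u$ nor $v$ lies over part $j$, then the FWL(2) color $\chi^{(t)}(u,v)$ is the same in $G_0$ and $G_{e_{ij}}$, for every $i\neq j$. This is clear for $t=0$. For the step from $t$ to $t+1$, choose a second part $\ell\neq j$ avoided by $u$ and $v$. Applying (P1) along a path inside part $j$ gives an isomorphism $G_{e_{ij}}\to G_{e_{\ell j}}$ that fixes $u$ and $v$. So we may assume $i=\ell$. Every node $w$ avoids part $j$ or part $\ell$, and $e_{\ell j}=e_{j\ell}$. The induction hypothesis therefore applies to every color on the right of~\eqref{eq:fwl}, which proves the claim.

Given $x,y\in\mathcal V_B$, choose a part $j$ containing neither. By the claim and (P1), the pairs over $(x,y)$ have the same multiset of colors $\chi^{(t)}$ in $G_0$ and $G_e$. Hence so do all pairs together.

Finally, $\chi^{(d+t)}(u,v)$ determines whether $u,v$ are near and, if so, determines $W^{(t)}(u,v)$. For $t=0$ this holds because, by~\eqref{eq:fwl}, it determines the number of walks from $u$ to $v$ of each length up to $d$. The induction step follows by comparing~\eqref{eq:fwl} with~\eqref{eq:dr}.
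\end{proof}

\begin{lemma}\label{lem:eight}
Let $k\geqslant8$. Form $B$ from the complete graph on $\{1,2,3,4\}$ by replacing the edge $12$ with a path of $k-7$ edges. Put node $i$ in part $i$, and put the $k-8$ new nodes in part 1. Then $G_0$ has more $k$-cycles than $G_e$.
\end{lemma}

\begin{proof}
A \emph{lift} of a closed walk $\omega=(x_i)_{i\in\mathbb Z_k}$ in $B$ is a closed walk $(v_i)_{i\in\mathbb Z_k}$ with each $v_i$ over $x_i$. In either graph, the number of injective lifts, summed over all $\omega$, is $2k$ times the number of $k$-cycles. We compare these numbers for each $\omega$. By (P1), none of the lift counts below depends on $e$, so we may choose $e$ anew for each comparison.

If $\omega$ misses an edge, take $e$ to be that edge. Then $\omega$ has the same lifts in $G_0$ and $G_e$.

Now suppose $\omega$ uses every edge. Such walks exist: follow the path from 1 to 2, and continue through $3,1,3,4,2,4,1$. A visit to a node uses at most two of its edges, so $\omega$ visits each of $1,2,3,4$ at least twice. As it has length $k$, it visits these nodes exactly twice and the other nodes once. For $X\subseteq\{1,2,3,4\}$, let $L(X)$ count the lifts in which, for each $x\in X$, the two visits over $x$ use the same node. By inclusion--exclusion, the number of injective lifts is
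\[
\sum_X(-1)^{|X|}L(X).
\]

Suppose some $x\in\{1,2,3,4\}$ is not in $X$. Four steps of $\omega$ enter or leave $x$, and they cover its three edges. Take $e$ to be an edge at $x$ used by exactly one step. The visit to $x$ that includes this step leaves some edge $e'$ at $x$ unused. In a lift, add 1 to $\alpha(e)$ and $\alpha(e')$ at this visit only. This changes the left side of~\eqref{eq:parity} for the one step along $e$, and for no other step. It is therefore a bijection from the lifts in $G_0$ to those in $G_e$, and it respects the conditions imposed by $X$. Hence $L(X)$ is the same in both graphs.

The only term left is $X=\{1,2,3,4\}$. It has sign $+1$ and counts sections. By (P2), it is positive in $G_0$ and zero in $G_e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
For $k$-cycles with $k>3d$, the graphs of Lemma~\ref{lem:long} have counts 2 and 0. For $k$-cycles with $k\geqslant8$, use Lemmas~\ref{lem:cfi} and~\ref{lem:eight}. For $k$-cliques with $k\geqslant4$, take $B=K_k$ with any four nonempty parts. Two nodes over the same node of $B$ are never adjacent, so the $k$-cliques are exactly the sections. By (P2), $G_0$ has a $k$-clique and $G_e$ has none, and by Lemma~\ref{lem:cfi} the two graphs are equivalent.
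\end{proof}

\end{document}
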